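\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\usepackage[top=2.8cm, bottom=2.8cm, left=2.6cm, right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\bB}{\mathbf B}
\newcommand{\bR}{\mathbf R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Block triangular preconditioners for arrow-shaped systems]{Block triangular preconditioners for arrow-shaped multiple saddle-point systems: which blocks to neglect}
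\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study GMRES for multiple saddle-point systems with block-arrow structure and $N\ge2$ constraint blocks. The preconditioners are block triangular. They are built on inexact, incomplete Schur complements, and any subset of their off-diagonal blocks may be kept. For every such pattern we characterize the attainable eigenvalues by a semidefinite feasibility problem whose size depends only on $N$, and we prove that the scaling of the diagonal blocks has a threshold. Above it, GMRES can stagnate for arbitrarily many steps. Below it, the worst-case number of steps to reach a tolerance $\varepsilon\le\alpha$ has exact order $\alpha^{-\gamma}\log(1/\varepsilon)$. Here $\alpha\to0$ is a lower bound for the scaled Schur complement, and all other parameters are fixed. The exponent $\gamma\in[1/2,1)$ comes from an eigenvalue problem of order $N-1$. Exactly $N$ of the $2^{N(N-1)/2}$ ways of neglecting blocks of the Schur complement give $\gamma=1/2$, the order achieved by MINRES with a block diagonal preconditioner.
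\end{abstract}
\maketitle

\section{Introduction}
We are concerned with preconditioned Krylov methods for linear systems whose matrix has the arrow shape
\begin{equation}\label{arrow}
\mathcal A=\begin{bmatrix}
A_0&B_1^\top&\cdots&B_N^\top\\
B_1&-A_1&&\\
\vdots&&\ddots&\\
B_N&&&-A_N
\end{bmatrix}
=\begin{bmatrix}A_0&\bB^\top\\ \bB&-\mathbf A_+\end{bmatrix},\qquad N\ge2,
\end{equation}
with diagonal blocks $A_k\in\R^{n_k\times n_k}$ of arbitrary sizes.
\begin{Assumption}\label{ass1}
The block $A_0$ is symmetric positive definite (SPD), the blocks $A_1,\dots,A_N$ are symmetric positive semidefinite, and $\mathcal A$ is invertible.
\end{Assumption}
The Schur complement $\mathbf A_++\bB A_0^{-1}\bB^\top$ is then SPD. With it, a block triangular preconditioner makes GMRES \cite{SS} terminate in two steps \cite{MGW}. However, it is a full $N\times N$ block matrix, and a practical preconditioner has to give up part of it.

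Bergamaschi and Bergamaschi \cite{BB} analyze the preconditioner that keeps only the diagonal blocks, which they call incomplete Schur complements. Its efficiency is limited by one indicator, denoted here by $\alpha$, which can be small when the row spaces of the $B_k$ are nearly dependent. They close with two open problems on block triangular preconditioners: to locate the complex eigenvalues, and to decide which blocks should be neglected.

We address both problems for every $N$ and every choice of neglected blocks in the triangular counterpart of their preconditioner, allowing inexact diagonal blocks. The answers are worst-case statements for fixed $N$ and $\alpha\to0$, with the relative residual measured in the norm of the block diagonal preconditioner.
\begin{itemize}
\item The set of attainable eigenvalues is described exactly by a small semidefinite feasibility problem (Theorem~\ref{thm:region}).
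\item Every pattern has a threshold for the scaling of the diagonal blocks. Above it, GMRES can stagnate for any number of steps. Below it, GMRES needs $\alpha^{-\gamma}\log(1/\varepsilon)$ steps, up to constant factors, to reach a tolerance $\varepsilon\le\alpha$. The exponent $\gamma$ is explicit (Theorem~\ref{thm:main}). We do not determine the rate at the threshold itself.
\item No pattern improves on the order $\alpha^{-1/2}$ of the block diagonal preconditioner. A pattern can match it only if the Schur complement blocks it keeps are those coupling the first $p$ constraints with the last $N-p$, for some $0\le p<N$ (Corollary~\ref{cor:best}). With exact diagonal blocks, all but an exponentially small fraction of the patterns can stagnate (Corollary~\ref{cor:stag}).
\end{itemize}
For $N=2$ the exponent is always $1/2$, so these differences cannot be seen on double saddle-point systems.

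Spectral bounds for inexact block triangular preconditioners with one constraint block are found in \cite{Sim}. Arrow matrices with $N=2$ are treated in \cite{BeB1,BeB2,BG}. For block diagonal preconditioning of block tridiagonal matrices with any $N$, see \cite{SZ,BMPP}. When all blocks are kept and applied exactly, our preconditioner performs one block Gauss--Seidel sweep on the Schur complement, and its error operator is a product of orthogonal projections. Such products satisfy sectorial bounds \cite{DD,BS}, and their Krylov or Anderson acceleration is studied in \cite{BM,HCE}. Sun and Ye \cite{SY} showed that the unaccelerated sweep is slow on perturbations of the all-ones matrix. Our examples in Lemma~\ref{lem:examples} build on that idea. The passage from a region of the plane to a convergence rate, through Green functions and Faber polynomials, is classical \cite{DTT,BGT}. We know of no earlier result that gives the rate for arbitrary patterns.

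The paper is organized as follows. Section~\ref{sec:prec} defines the preconditioners and states the main theorem. Section~\ref{sec:eig} describes the eigenvalues of the preconditioned matrices. Section~\ref{sec:gmres} turns this description into upper and lower bounds for GMRES. Section~\ref{sec:appl} evaluates thresholds and exponents for specific patterns, and Section~\ref{sec:conc} concludes.

\section{Block triangular preconditioners}\label{sec:prec}

\subsection{Patterns}
Let $\widehat A_0$ be an SPD approximation of $A_0$, and let $\widehat S_k$ be an SPD approximation of $A_k+B_k\widehat A_0^{-1}B_k^\top$. The block diagonal preconditioner of \cite{BB} is $\mathcal P_D=\blkdiag(\widehat A_0,\widehat S_1,\dots,\widehat S_N)$.

A \emph{pattern} consists of a vector $\tau\in\{0,1\}^N$ and a strictly upper triangular matrix $U\in\{0,1\}^{N\times N}$. With $S_{kl}=B_k\widehat A_0^{-1}B_l^\top$, it defines
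\begin{equation}\label{PT}
\mathcal P_T=\begin{bmatrix}
\widehat A_0&\tau_1B_1^\top&\tau_2B_2^\top&\cdots&\tau_NB_N^\top\\
&-\widehat S_1&-U_{12}S_{12}&\cdots&-U_{1N}S_{1N}\\
&&-\widehat S_2&\cdots&-U_{2N}S_{2N}\\
&&&\ddots&\vdots\\
&&&&-\widehat S_N
\end{bmatrix}.
\end{equation}
This is the upper factor of the block LDL factorization in \cite[Section 2]{BB}, with the recursive corrections discarded and an arbitrary set of blocks neglected.

Following \cite{BB}, we set
\[
E_0=\widehat A_0^{-1/2}A_0\widehat A_0^{-1/2},\qquad
R_k=\widehat S_k^{-1/2}B_k\widehat A_0^{-1/2},\qquad
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2}.
\]
Let $\bR$ have block rows $R_k$, and let $\bE=\blkdiag(E_1,\dots,E_N)$ and $\bS=\bE+\bR\bR^\top$. Scaling on both sides by $\mathcal P_D^{-1/2}$ turns $\mathcal A$ and $\mathcal P_T$ into
\[
\cQ=\begin{bmatrix}E_0&\bR^\top\\ \bR&-\bE\end{bmatrix},\qquad
\cM=\begin{bmatrix}I&[\tau_lR_l^\top]_l\\ 0&-I-[U_{kl}R_kR_l^\top]_{k,l}\end{bmatrix}.
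\]
Right preconditioned GMRES, without restarts and with the residual measured in the $\mathcal P_D^{-1}$ norm, is ordinary GMRES applied to $\cZ=\cQ\cM^{-1}$.

\subsection{The class of systems}
Fix $0<\alpha_0\le\beta_0$. For $\beta>0$ and $0\le\alpha\le\beta$, we denote by $\cC(\alpha,\beta)$ the class of all triples $(E_0,\bR,\bE)$, with any block sizes, that satisfy the following bounds.
\begin{Assumption}\label{ass2}
$\alpha_0I\preceq E_0\preceq\beta_0I$, \quad $E_k\succeq0$ and $E_k+R_kR_k^\top\preceq\beta I$ for $k=1,\dots,N$, \quad and $\bS\succeq\alpha I$.
\end{Assumption}
For $\alpha>0$, every such triple comes from a system \eqref{arrow} with $\mathcal P_D=I$. The value $\alpha=0$ is used only in statements about eigenvalues.

When all $A_k$ with $k\ge1$ vanish, $\alpha$ is the indicator $\boldsymbol\alpha_R$ of \cite{BB}. The parameter $\beta$ measures the scaling of the diagonal blocks, and it can be reduced by multiplying all $\widehat S_k$ by a constant. We call a system \emph{tight} if $E_k+R_kR_k^\top=\beta I$ for all $k$. Exact diagonal blocks correspond to tight systems with $\alpha_0=\beta_0=\beta=1$.

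It is convenient to admit complex Hermitian data as well, with $\top$ replaced by $*$. Substituting $\left[\begin{smallmatrix}\re X&-\im X\\ \im X&\re X\end{smallmatrix}\right]$ for each block $X$ gives a real system of the same class, whose eigenvalues are the original ones and their conjugates.

The worst-case relative residual after $n$ steps is
\[
\rho_n(\alpha)=\sup\ \min_{\deg p\le n,\ p(0)=1}\|p(\cZ)r\|,
\]
where the supremum is over all real systems in $\cC(\alpha,\beta)$ and all real unit vectors $r$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and may depend on $N$, $\alpha_0$, $\beta_0$, $\beta$ and the pattern. They never depend on $\alpha$, on $n$ or on the block sizes.

\subsection{Main result}
Let $\one\in\R^N$ be the vector of ones and $J=\one\one^\top$. For an $N\times N$ matrix $X$, let $X_\perp$ be its compression to $\one^\perp$, written in a fixed real orthonormal basis. Define
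\[
T=I+\beta U,\qquad H=\tfrac12(T+T^\top),\qquad K=\tfrac12(T-T^\top).
\]
If $H_\perp$ is SPD, we define $\phi\in[0,\pi/2)$ and $\gamma\in[1/2,1)$ by
\begin{equation}\label{gamma}
\tan\phi=\max_{0\ne v\in\C^N,\ \one^\top v=0}\frac{|\im v^*Tv|}{\re v^*Tv},
\qquad \gamma=\frac{\pi}{2\pi-2\phi}.
\end{equation}
Equivalently, $\tan\phi$ is the spectral radius of $H_\perp^{-1}K_\perp$.

\begin{theorem}\label{thm:main}
For every $N\ge2$, every pattern $(\tau,U)$ and all $0<\alpha_0\le\beta_0$, there is a threshold $\beta_\star\in(0,\infty]$ with the following properties.
\begin{enumerate}[\rm(i)]
\item If $\beta>\beta_\star$, then for all sufficiently small $\alpha>0$ we have $\rho_n(\alpha)=1$ for every $n$.
\item If $\beta<\beta_\star$, then $H_\perp$ is SPD, and for all sufficiently small $\alpha>0$ and every $n\ge1$,
\[
\exp(-Cn\alpha^\gamma)\le\rho_n(\alpha)\le Cn^{4N+3}\exp(-cn\alpha^\gamma).
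\]
In particular, for $0<\varepsilon\le\alpha$, the least $n$ with $\rho_n(\alpha)\le\varepsilon$ lies between two constant multiples of $\alpha^{-\gamma}\log(1/\varepsilon)$.
\end{enumerate}
Part {\rm(i)} and the lower bound in {\rm(ii)} remain true if the supremum is restricted to tight systems in which $\bB$ has full row rank.
\end{theorem}
The threshold is defined in \eqref{betastar} and estimated in Theorem~\ref{thm:threshold}. Note that $\gamma$ depends only on $U$ and $\beta$. The first block row and the quality of $\widehat A_0$ affect only the threshold and the constants.

\begin{Remark}\label{rem:minres}
The positive eigenvalues of $\cQ$ are at least $\alpha_0$, by interlacing, and the negative ones are at most $-c\alpha$, by \eqref{norms} below. Hence $\lambda(\lambda-\alpha_0/2)$ maps the spectrum of $\cQ$ into $[c\alpha,C]$. By the Chebyshev bound, MINRES with $\mathcal P_D$ needs $O(\alpha^{-1/2}\log(1/\varepsilon))$ steps, for every $\beta$. This is the benchmark for Theorem~\ref{thm:main}.
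\end{Remark}

\section{Eigenvalues of the preconditioned matrices}\label{sec:eig}

\subsection{The exact eigenvalue region}
Let $\Omega_\alpha=\Omega_\alpha(\beta)$ be the set of all eigenvalues of $\cZ$ as the system ranges over $\cC(\alpha,\beta)$. This set is symmetric about the real axis, and it grows when $\alpha$ decreases or $\beta$ increases.

Take a unit vector $z=(u,x_1,\dots,x_N)$ and put $v_k=R_k^*x_k$. The equation $\cQ z=\lambda\cM z$ reads
\begin{align}
E_0u&=y,\qquad y:=\lambda u-\sum_l(1-\lambda\tau_l)v_l,\label{eig0}\\
R_k\Big(u+\lambda\sum_lU_{kl}v_l\Big)&=(E_k-\lambda I)x_k,\qquad k=1,\dots,N.\label{eigk}
\end{align}

\begin{theorem}\label{thm:region}
A number $\lambda\in\C$ belongs to $\Omega_\alpha$ if and only if there are vectors $u,v_1,\dots,v_N\in\C^{N+1}$ and numbers $\xi_k,e_k\ge0$, with $\|u\|^2+\sum_k\xi_k=1$, such that, for $y$ as in \eqref{eig0} and $k=1,\dots,N$,
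\begin{gather}
u^*y\in\R,\qquad \re\,(y-\alpha_0u)^*(\beta_0u-y)\ge0,\label{sdp0}\\
v_k^*\Big(u+\lambda\sum_lU_{kl}v_l\Big)=e_k-\lambda\xi_k,\label{sdp1}\\
\|v_k\|^2+e_k\le\beta\xi_k,\qquad [v_j^*v_l]_{j,l}+\diag(e_j-\alpha\xi_j)\succeq0.\label{sdp2}
\end{gather}
For fixed $\lambda$, this is a semidefinite feasibility problem in the numbers $\xi_k,e_k$ and the Gram matrix of $u,v_1,\dots,v_N$.
\end{theorem}
\begin{proof}
Given an eigenpair, set $\xi_k=\|x_k\|^2$ and $e_k=x_k^*E_kx_k$, and map the span of $u,v_1,\dots,v_N$ isometrically into $\C^{N+1}$. Condition \eqref{sdp0} follows from \eqref{eig0} and $(E_0-\alpha_0I)(\beta_0I-E_0)\succeq0$. Multiplying \eqref{eigk} by $x_k^*$ gives \eqref{sdp1}. Testing Assumption~\ref{ass2} on the vectors $(c_1x_1,\dots,c_Nx_N)$, $c_k\in\C$, gives \eqref{sdp2}.

Conversely, let $m_0=(\alpha_0+\beta_0)/2$ and $w=y-m_0u$. Condition \eqref{sdp0} says that $u^*w$ is real and $\|w\|\le\frac12(\beta_0-\alpha_0)\|u\|$. If $w=0$, take $E_0=m_0I$. Otherwise a Hermitian unitary matrix $W$ (a Householder reflector or the identity) maps $u/\|u\|$ to $w/\|w\|$, and we take $E_0=m_0I+(\|w\|/\|u\|)W$. In both cases $E_0u=y$ and $\alpha_0I\preceq E_0\preceq\beta_0I$. The other blocks have size one:
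\begin{equation}\label{realize}
x_k=\sqrt{\xi_k},\qquad
(R_k,E_k)=\begin{cases}(v_k^*/\sqrt{\xi_k},\ e_k/\xi_k)&\text{if }\xi_k>0,\\ (0,\ \beta)&\text{if }\xi_k=0.\end{cases}
\end{equation}
By \eqref{sdp2}, this system is in $\cC(\alpha,\beta)$, and $v_k=0$ whenever $\xi_k=0$. Equations \eqref{eig0} and \eqref{eigk} hold.
\end{proof}

The matrix $\cM$ is block triangular with diagonal blocks $\pm I$, and $\|\bR\|^2\le N\beta$. Moreover, $\bE+\bR E_0^{-1}\bR^*\succeq\min\{1,1/\beta_0\}\,\alpha I$. Together with the block factorization of $\cQ$, these facts give
\begin{equation}\label{norms}
\|\cQ\|,\ \|\cM\|,\ \|\cM^{-1}\|\le C,\qquad \|\cQ^{-1}\|\le C/\alpha\quad(\alpha>0).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm(a)]
\item The set $\Omega_\alpha$ is compact, and $c\alpha\le|\lambda|\le C$ on it.
\item Each eigenvalue of a system in $\cC(\alpha,\beta)$ is joined to a point of $[\alpha_0,\beta_0]\cup\{\beta\}$ by a continuous path of eigenvalues of systems in $\cC(\alpha,\beta)$. These systems are tight if the given one is.
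\item For every system in $\cC(\alpha,\beta)$ and every $\lambda\notin\Omega_\alpha$ in a fixed bounded set,
\[\|(\cZ-\lambda I)^{-1}\|\le C\dist(\lambda,\Omega_\alpha)^{-(2N+1)}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bounds follow from \eqref{norms}. The set is closed because the conditions of Theorem~\ref{thm:region} are closed and their unknowns are bounded.

(b) For $0\le s\le1$, consider the triple $(E_0,\sqrt{1-s}\,\bR,(1-s)\bE+s\beta I)$. It replaces $\bS$ by $(1-s)\bS+s\beta I$, so it stays in the class and preserves tightness. At $s=1$ we have $\cZ=\blkdiag(E_0,\beta I)$. The eigenvalues can be chosen as continuous functions of $s$ \cite[Chapter II, Theorem 5.2]{Kato}.

(c) Let $z=(u,x_1,\dots,x_N)$ be any vector. Choose unit vectors $\hat x_k$ such that $x_k$ is a multiple of $\hat x_k$. Choose a nonzero subspace $V_0$ of dimension at most $N+1$ that contains $u$ and all $R_k^*\hat x_k$. Let $V$ be the direct sum of $V_0$ and the lines spanned by the $\hat x_k$. Because $R_k^*\hat x_k\in V_0$, the compressions $\cQ',\cM'$ of $\cQ,\cM$ to $V$ are the matrices of a system in $\cC(\alpha,\beta)$. Its order is $d\le2N+1$. For $\cZ'=\cQ'\cM'^{-1}$ we have
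\[
\|(\cZ'-\lambda I)^{-1}\|\le\frac{\|\cZ'-\lambda I\|^{d-1}}{|\det(\cZ'-\lambda I)|}\le C\dist(\lambda,\Omega_\alpha)^{-(2N+1)}.
\]
Since $z\in V$, it follows that $\|(\cQ-\lambda\cM)z\|\ge\|(\cQ'-\lambda\cM')z\|\ge c\dist(\lambda,\Omega_\alpha)^{2N+1}\|z\|$. The bound on $\|\cM\|$ completes the proof.
\end{proof}

\subsection{Eigenvalues close to the origin}
The next two lemmas show that, when $H_\perp$ is SPD, the region has a corner of half-angle $\phi$ at the origin.

\begin{lemma}\label{lem:sector}
If $H_\perp$ is SPD, then every nonzero $\lambda\in\Omega_0$ of sufficiently small modulus satisfies $|\arg\lambda|\le\phi+C|\lambda|^{1/2}$.
\end{lemma}
\begin{proof}
Let $t=|\lambda|$, $s=\sum_kv_k$ and $w=u+\sum_l\tau_lv_l$. Then $\|w\|\le C$, and \eqref{eig0} gives $s=-E_0u+\lambda w$. Summing \eqref{sdp1} over $k$, we obtain
\begin{equation}\label{sum}
\lambda\zeta+\bar\lambda\,w^*u=u^*E_0u+\sum_ke_k,\qquad \zeta:=\sum_k\xi_k+\sum_{k,l}U_{kl}v_k^*v_l.
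\end{equation}
The left side is $O(t)$. Hence $\|u\|=O(\sqrt t)$, $\|s\|=O(\sqrt t)$ and $\sum_k\xi_k=1-O(t)$.

The vectors $v_k'=v_k-s/N$ sum to zero and satisfy $\sum_k\|v_k'\|^2\le\sum_k\|v_k\|^2\le\beta\sum_k\xi_k$. We have $\zeta=\zeta'+O(\sqrt t)$, where
\[
\zeta'=\Big(\sum_k\xi_k-\frac1\beta\sum_k\|v_k'\|^2\Big)+\frac1\beta\sum_{k,l}T_{kl}(v_k')^*v_l'.
\]
The bracket is nonnegative. Taking one coordinate of the $v_k'$ at a time, the last sum is a sum of values $v^*Tv$ with $\one^\top v=0$. Therefore $|\arg\zeta'|\le\phi$ and $\re\zeta'\ge\min\{1,\lambda_{\min}(H_\perp)\}\sum_k\xi_k\ge c$. By \eqref{sum}, the number $\lambda(\zeta'+O(\sqrt t))$ is real and nonnegative. The claim follows.
\end{proof}

\begin{lemma}\label{lem:examples}
\begin{enumerate}[\rm(a)]
\item Let $H_\perp$ be SPD. There is $r_0>0$, independent of $\alpha$, such that for each $t\in[C\alpha,r_0]$ some real tight system in $\cC(\alpha,\beta)$ has eigenvalues $te^{\pm i\theta}$ with $|\theta-\phi|\le Ct^{1/N}$.
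\item If $H_\perp$ has a negative eigenvalue, then $\Omega_0$ contains a negative real number.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be a real SPD matrix of order $N$, to be chosen. For $\epsilon>0$ put
\[
D=\diag(1+\epsilon P_{kk})^{-1/2},\qquad G=\beta D(J+\epsilon P)D.
\]
Take $n_k=1$ and $E_k=0$ for $k\ge1$, together with $E_0=\alpha_0I$ and $\bR=G^{1/2}$. This system is tight, and $\bS=G\succeq c\epsilon I$ for $\epsilon\le1$.

Let $\Theta=\diag(\tau_k)$, and let $\circ$ denote the entrywise product. Eliminating $u$ from \eqref{eig0} and \eqref{eigk}, we see that $\lambda\ne\alpha_0$ is an eigenvalue exactly when
\[G(I-\lambda\Theta)-\lambda(\alpha_0-\lambda)(I+U\circ G)\]
is singular. Now $I+U\circ G=DT_\epsilon D$, where $T_\epsilon=D^{-2}+\beta U\circ(J+\epsilon P)$ is affine in $\epsilon$ and $T_0=T$. So for small $\lambda=\epsilon\nu$ the condition is that
\[
\beta J+\epsilon\big[\beta P-\nu(\alpha_0-\epsilon\nu)T_\epsilon(I-\epsilon\nu\Theta)^{-1}\big]
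\]
be singular. Write this matrix in the orthonormal basis formed by $\one/\sqrt N$ and the basis of $\one^\perp$, and divide rows $2,\dots,N$ by $\epsilon$. The resulting determinant $\chi(\epsilon,\nu)$ is analytic near $\epsilon=0$ and real for real arguments, and
\[
\chi(0,\nu)=\beta N\det(\beta P_\perp-\alpha_0\nu T_\perp).
\]
This is a nonzero polynomial in $\nu$ of degree at most $N-1$.

(a) Choose $P$ with $P_\perp=H_\perp$. The matrix $H_\perp^{-1}T_\perp=I+H_\perp^{-1}K_\perp$ has the eigenvalue $1-i\tan\phi$. So $\chi(0,\cdot)$ has a root $\nu_0\ne0$ of argument $\phi$. By the Weierstrass preparation theorem and the Puiseux expansion, $\chi(\epsilon,\cdot)$ has a root $\nu(\epsilon)=\nu_0+O(\epsilon^{1/N})$ that is continuous on some interval $[0,\epsilon_0]$. The system belongs to $\cC(\alpha,\beta)$ for $\epsilon\ge C\alpha$. The eigenvalue $\epsilon\nu(\epsilon)$ has modulus of order $\epsilon$ and argument $\phi+O(\epsilon^{1/N})$. The intermediate value theorem, applied to its modulus, gives the claim.

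(b) Take a real unit vector $v$ with $v^\top T_\perp v<0$. Choose $P$ with $P_\perp^{-1}=vv^\top+\eta I$. The matrix $vv^\top T_\perp$ has the simple eigenvalue $v^\top T_\perp v$. So for small $\eta>0$ the real matrix $P_\perp^{-1}T_\perp$ has a simple negative eigenvalue. Then $\chi(0,\cdot)$ has a simple negative root, and by the implicit function theorem it persists as a negative root for small $\epsilon>0$.
\end{proof}

\subsection{Negative eigenvalues and the threshold}
We define
\begin{equation}\label{betastar}
\beta_\star=\sup\{\beta>0:\ \Omega_0(\beta)\cap(-\infty,0)=\emptyset\}.
\end{equation}
A single negative eigenvalue forces the region to surround the origin, as the next lemma shows.

\begin{lemma}\label{lem:loop}
Let $\beta>\beta_\star$. For all sufficiently small $\alpha>0$, the eigenvalues of the tight systems in $\cC(\alpha,\beta)$ contain a closed curve that avoids the origin and has nonzero winding number about it.
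\end{lemma}
\begin{proof}
Choose $\beta'\in(\beta_\star,\beta)$ and a point $-t\in\Omega_0(\beta')$ with $t>0$. Take a corresponding solution of \eqref{sdp0}--\eqref{sdp2}. For each $k$ with $\xi_k>0$ we have $\|v_k\|^2+e_k<\beta\xi_k$. So there is $\eta_k\in(0,\xi_k)$ with
\[\|v_k\|^2+e_k+t\eta_k=\beta(\xi_k-\eta_k).\]
Replace $(e_k,\xi_k)$ by $(e_k+t\eta_k,\xi_k-\eta_k)$. This leaves $e_k+t\xi_k$ unchanged, so \eqref{sdp1} still holds. The construction \eqref{realize} now gives a tight system with $\bE\succ0$ and eigenvalue $-t$. It lies in $\cC(\alpha,\beta)$ for all small $\alpha>0$.

By Lemma~\ref{lem:basic}(a) and (b), a path of nonzero eigenvalues of tight systems in this class joins $-t$ to a positive number. The argument changes along this path by an odd multiple of $\pi$. Returning along the conjugate path changes it by the same amount again. The resulting closed curve has odd winding number.
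\end{proof}

Let $\Gamma=U+U^\top$. This is the adjacency matrix of the graph whose edges are the kept blocks of the Schur complement. A real matrix $Y$ is \emph{diagonally stable} if $\Delta Y+Y^\top\Delta$ is SPD for some positive diagonal $\Delta$.

\begin{theorem}\label{thm:threshold}
If $U=0$, then $\beta_\star=\infty$. If $U\ne0$, the following hold.
\begin{enumerate}[\rm(a)]
\item $0<\beta_\star\le2/|\lambda_{\min}(\Gamma_\perp)|\le2$. In particular, $H_\perp$ is SPD for $\beta<\beta_\star$.
\item If all $\tau_k$ are equal, then $\beta_\star\ge2/|\lambda_{\min}(\Gamma)|$.
\item If $\alpha_0=\beta_0=1$ and all $\tau_k=1$, then $\beta_\star$ is the supremum of those $\beta$ for which $I+\beta U+\sigma J$ is diagonally stable for every $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\lambda=-t<0$ is an eigenvalue, and put $\delta_k=1+t\tau_k$. By \eqref{eig0}, $\sum_k\delta_kv_k=-(E_0+tI)u$. In particular, the $\xi_k$ are not all zero. Multiplying \eqref{sdp1} by $\delta_k$ and summing, we get
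\[
u^*(E_0+tI)u+\sum_k\delta_ke_k+t\Big(\sum_k\delta_k\xi_k+\sum_{k,l}\delta_kU_{kl}v_k^*v_l\Big)=0.
\]
Hence
\begin{equation}\label{neg}
0<\sum_k\delta_k\xi_k\le-\re\sum_{k,l}\delta_kU_{kl}v_k^*v_l.
\end{equation}
This is impossible if $U=0$.

If the $\tau_k$ are equal, then \eqref{neg} and $\|v_k\|^2\le\beta\xi_k$ give $1\le\beta|\lambda_{\min}(\Gamma)|/2$. This proves (b). In general they give $1\le(1+t)\|U\|\beta$. For $\beta\le1$ the number $t$ is bounded, because $-t\in\Omega_0(1)$. So $\beta_\star>0$.

Next, $H_\perp=I+\frac\beta2\Gamma_\perp$. Testing $\Gamma$ on the difference of the coordinate vectors at the two ends of an edge shows that $\lambda_{\min}(\Gamma_\perp)\le-1$. The rest of (a) now follows from Lemma~\ref{lem:examples}(b).

In case (c), equation \eqref{eig0} gives $u=-\sum_kv_k$. Let $\sigma=\beta/t$ and $X_{kl}=\re v_k^*v_l$. Then $X\succeq0$ and $X\ne0$, and \eqref{sdp1} and \eqref{sdp2} imply
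\begin{equation}\label{bbp}
\sum_l(I+\beta U+\sigma J)_{kl}X_{kl}\le0,\qquad k=1,\dots,N.
\end{equation}
Conversely, let a real $X\succeq0$, $X\ne0$, satisfy \eqref{bbp}. Take real vectors $v_k$ with Gram matrix $X$, put $u=-\sum_kv_k$ and $e_k=0$, and define $\xi_k$ by \eqref{sdp1}. After normalization, all conditions of Theorem~\ref{thm:region} hold with $\alpha=0$ and $\lambda=-t$. Finally, by a theorem of Barker, Berman and Plemmons \cite{BBP}, a real matrix $Y$ is diagonally stable if and only if $YX$ has a positive diagonal entry for every real $X\succeq0$ with $X\ne0$.
\end{proof}

\section{Convergence of GMRES}\label{sec:gmres}

\subsection{From eigenvalues to residuals}
The lower bound uses the max-min argument known for normal matrices \cite{GG}.

\begin{lemma}\label{lem:lower}
Let $\alpha>0$, and let $\Lambda$ be the set of eigenvalues of the tight systems in $\cC(\alpha,\beta)$. Then
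\[
\rho_n(\alpha)\ge\inf_{\deg p\le n,\ p(0)=1}\ \sup_{\lambda\in\Lambda}|p(\lambda)|.
\]
This remains true if $\rho_n$ is defined using only tight systems in which $\bB$ has full row rank.
\end{lemma}
\begin{proof}
For $0<\eta<1$, the triple
\[
\Big(\blkdiag(E_0,\alpha_0I),\ \ \big[\sqrt{1-\eta}\,\bR\ \ \sqrt\eta\,\bS^{1/2}\big],\ \ (1-\eta)\bE\Big)
\]
has the same $\bS$ as $(E_0,\bR,\bE)$, and its constraint matrix has full row rank. As $\eta\to0$, its eigenvalues tend to the original ones and to $\alpha_0$. So the eigenvalues of tight systems with full row rank form a dense subset $\Lambda'$ of $\Lambda$.

Take $\lambda_1,\dots,\lambda_m\in\Lambda'$ and form the blockwise direct sum of corresponding systems. It is tight, has full row rank, and has orthonormal eigenvectors $z_1,\dots,z_m$ for these eigenvalues. For weights $w_j\ge0$ with sum one, let $r=\sum_j\sqrt{w_j}\,z_j$. Then $\|p(\cZ)r\|^2=\sum_jw_j|p(\lambda_j)|^2$. For real polynomials $p$, which are the ones GMRES uses on real data, this norm is unchanged on passing to the real form of the system. By the minimax theorem,
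\[
\rho_n(\alpha)^2\ge\max_w\inf_p\sum_jw_j|p(\lambda_j)|^2=\inf_p\max_j|p(\lambda_j)|^2 .
\]
If $\Lambda'$ is finite, we are done. Otherwise, let the finite sets increase to a dense subset of $\Lambda'$. Nearly optimal polynomials are bounded at $n+1$ fixed points, so a subsequence converges, and its limit gives the claim.
\end{proof}

For the upper bound, put
\[\mathcal K_\alpha=\Omega_\alpha\cup[\min\{\alpha_0,\beta\},\,\beta_0+\beta].\]
By Lemma~\ref{lem:basic}, this set is compact and connected. Let $\mathcal U_\alpha$ be the unbounded component of its complement, and let $g_\alpha$ be the Green function of $\mathcal U_\alpha$ with pole at infinity.

\begin{lemma}\label{lem:upper}
If $\alpha>0$ and $0\in\mathcal U_\alpha$, then $\rho_n(\alpha)\le Cn^{4N+3}e^{-ng_\alpha(0)}$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Let $\Phi$ map $\mathcal U_\alpha$ conformally onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$, and let $\Psi=\Phi^{-1}$. Then $g_\alpha=\log|\Phi|$. Since $\rho_n\le1$, we may assume that $e^{ng_\alpha(0)}\ge C_1n^3$ for a large constant $C_1\ge e^2$. In particular, $|\Phi(0)|\ge1+2/n$.

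The capacity $\kappa$ of $\mathcal K_\alpha$ lies between two positive constants, because $\mathcal K_\alpha$ contains a fixed interval and lies in a fixed disc. We use L\"owner's distortion theorem \cite{Pom}:
\[
\kappa(1-|w|^{-2})\le|\Psi'(w)|\le\kappa(1-|w|^{-2})^{-1}.
\]
It shows that the curve $L=\Psi(\{|w|=1+1/n\})$ has length at most $Cn$. Koebe's one-quarter theorem, applied on discs of radius $1/n$ centred on $|w|=1+1/n$, shows that $L$ has distance at least $cn^{-2}$ from $\mathcal K_\alpha$ and from the origin.

Let $F_n$ be the Faber polynomial, that is, the polynomial part of $\Phi^n$ at infinity. The spectrum of $\cZ$ is inside $L$ and the origin is outside. Since $\Phi^n-F_n$ vanishes at infinity, Cauchy's formula gives
\[
F_n(\cZ)=\frac1{2\pi i}\int_L\Phi(\lambda)^n(\lambda I-\cZ)^{-1}\,d\lambda,\qquad
F_n(0)=\Phi(0)^n+\frac1{2\pi i}\int_L\frac{\Phi(\lambda)^n}{\lambda}\,d\lambda.
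\]
On $L$ we have $|\Phi|^n\le e$. Lemma~\ref{lem:basic}(c) then gives $\|F_n(\cZ)\|\le Cn^{4N+3}$. Also, $|F_n(0)|\ge e^{ng_\alpha(0)}-Cn^3\ge\frac12e^{ng_\alpha(0)}$ if $C_1$ is large enough. Take $p=F_n/F_n(0)$. On real data, replacing the coefficients of $p$ by their real parts does not increase the residual.
\end{proof}

\subsection{Estimates at the corner}
The next lemma is an application of Carleman's differential inequality \cite{Car}. We include the argument.

\begin{lemma}\label{lem:carleman}
Let $\phi\in[0,\pi/2)$ and $\gamma=\pi/(2\pi-2\phi)$. Let $A,r_0>0$ satisfy $2Ar_0^{1/N}\le\pi$, and let $0<r\le e^{-2}r_0$. Suppose that for each $t\in[r,r_0]$ a bounded set $\Lambda$ contains two points $te^{\pm i\theta}$ with $|\theta-\phi|\le At^{1/N}$. Then every polynomial $p$ of degree at most $n$ satisfies
\[|p(0)|\le\exp(Cnr^\gamma)\sup_\Lambda|p|,\]
where $C$ depends only on $N$, $\phi$, $A$ and $r_0$.
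\end{lemma}
\begin{proof}
Normalize so that $\sup_\Lambda|p|=1$. Write $p(\lambda)=a\prod_j(\lambda-\lambda_j)$, and set $\tilde p(t)=|a|\prod_j(t-|\lambda_j|)$. Every circle of radius $t\in[r_0/2,r_0]$ meets $\Lambda$, so $|\tilde p|\le1$ on this interval. Chebyshev's inequality gives $|p(\lambda)|\le|\tilde p(-r_0)|\le14^n$ for $|\lambda|\le r_0$.

Fix $\eta>0$, and take a smooth convex nondecreasing function $\psi$ with $x-\eta\le\psi(x)\le\max\{x,0\}$ and $\psi=0$ on $(-\infty,0]$. The function $h=\psi(\log|p|)$ is smooth and subharmonic, and it vanishes on $\Lambda$. It satisfies $0\le h\le3n$ for $|\lambda|\le r_0$. We may assume $h(0)>0$. The function
\[m(s)=\int_0^{2\pi}h(e^{s+i\theta})^2\,d\theta\]
is nondecreasing, and $m\ge2\pi h(0)^2$.

For $s$ between $s_0=\log r$ and $s_1=\log r_0$, the zeros of $h$ cut the circle of radius $e^s$ into arcs of angle at most $\pi/k(s)$, where
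\[k(s)=\frac{\pi}{2\pi-2\phi+2Ae^{s/N}}\ge\frac13.\]
Wirtinger's inequality gives $\int h_\theta^2\ge k^2m$, and the Cauchy--Schwarz inequality gives $(m')^2\le4m\int h_s^2$. Since $h_{ss}\ge-h_{\theta\theta}$, integration by parts yields
\[
m''\ge2\int(h_s^2+h_\theta^2)\,d\theta\ge\frac{(m')^2}{2m}+2k^2m\ge2km'.
\]
In particular $m''\ge\frac29m$. Hence $m'(s_0+1)\ge\frac29m(s_0)$, and by convexity $m'(s_1-1)\le m(s_1)\le18\pi n^2$. Integrating $m''\ge2km'$, and using $\gamma-k(s)\le Ce^{s/N}$, we find
\[
h(0)^2\le Cm'(s_0+1)\le Cn^2\exp\Big(-2\int_{s_0+1}^{s_1-1}k(s)\,ds\Big)\le Cn^2r^{2\gamma}.
\]
Now use $\log|p(0)|\le h(0)+\eta$ and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:green}
If $\beta<\beta_\star$, then $0\in\mathcal U_\alpha$ and $g_\alpha(0)\ge c\alpha^\gamma$ for all sufficiently small $\alpha>0$.
\end{lemma}
\begin{proof}
By \eqref{betastar}, the negative real axis lies in $\mathcal U_0$. By Theorem~\ref{thm:threshold}, $H_\perp$ is SPD. Consider
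\[
V=\{-te^{i\vartheta}:\ 0<t<t_1,\ |\vartheta|<\pi-\phi-A\sqrt t\}.
\]
Take $A$ larger than the constant in Lemma~\ref{lem:sector}, and take $t_1$ small. Then the connected set $\overline V\setminus\{0\}$ avoids $\mathcal K_0$ and meets the negative axis, so it lies in $\mathcal U_0$.

The function $h(\lambda)=\re\big[(-\lambda)^\gamma+(-\lambda)^{\gamma+1/4}\big]$ is harmonic in $V$ and tends to zero at the origin. Since $\gamma(\pi-\phi)=\pi/2$, on the two curved sides of $V$ it equals
\[
t^\gamma\Big[\sin(\gamma A\sqrt t)-t^{1/4}\sin\Big(\frac{\pi-\phi}4+O(\sqrt t)\Big)\Big].
\]
This is negative if $t_1$ is small enough. On the closed outer arc $t=t_1$, the function $g_0$ has a positive minimum. The maximum principle gives $g_0\ge ch$ in $V$. Hence $g_0(-t)\ge ct^\gamma$ for $0<t<t_1$.

By Lemma~\ref{lem:basic}(a), a disc $\{|\lambda|<c_1\alpha\}$ avoids $\mathcal K_\alpha$. It meets the negative axis, so it lies in $\mathcal U_\alpha$. Since $\mathcal K_\alpha\subset\mathcal K_0$, we have $g_\alpha\ge g_0$ on $\mathcal U_0$. Harnack's inequality in the disc gives
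\[g_\alpha(0)\ge\tfrac13g_\alpha(-c_1\alpha/2)\ge\tfrac13g_0(-c_1\alpha/2)\ge c\alpha^\gamma.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Define $\beta_\star$ by \eqref{betastar}. It is positive by Theorem~\ref{thm:threshold}.

Let $\beta>\beta_\star$. The origin lies in a bounded component of the complement of the curve in Lemma~\ref{lem:loop}. By the maximum principle, every polynomial with $p(0)=1$ has modulus at least one somewhere on that curve. Lemma~\ref{lem:lower} gives $\rho_n(\alpha)=1$.

Let $\beta<\beta_\star$. Then $H_\perp$ is SPD by Theorem~\ref{thm:threshold}. By Lemma~\ref{lem:examples}(a), after decreasing $r_0$ if necessary, the eigenvalues of tight systems satisfy the hypothesis of Lemma~\ref{lem:carleman} with $r=C\alpha$. Lemmas~\ref{lem:lower} and~\ref{lem:carleman} give the lower bound. Lemmas~\ref{lem:upper} and~\ref{lem:green} give the upper bound.

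The lower bound exceeds $\varepsilon$ for $n<c\alpha^{-\gamma}\log(1/\varepsilon)$. The upper bound is at most $\varepsilon$ for $n\ge C\alpha^{-\gamma}\log(1/(\alpha\varepsilon))$. For $\varepsilon\le\alpha$ these two counts have the same order. \qed

\section{Application of the analysis to specific patterns}\label{sec:appl}

\subsection{The patterns of optimal order}
For $0\le p<N$, let $U^{(p)}$ be the matrix with $U^{(p)}_{kl}=1$ exactly when $k\le p<l$. We call these $N$ matrices \emph{two-stage} patterns, because back substitution treats the last $N-p$ constraints simultaneously and then the first $p$. Note that $U^{(0)}=0$.

\begin{corollary}\label{cor:best}
Let $\tau$, $\alpha_0$ and $\beta_0$ be arbitrary.
\begin{enumerate}[\rm(a)]
\item If $U$ is two-stage, then $\gamma=1/2$ for every $\beta<\beta_\star$.
\item If $U$ is not two-stage, then for every $\beta>0$ there is $\gamma'>1/2$ such that $\rho_n(\alpha)\ge\exp(-Cn\alpha^{\gamma'})$ for all $n$ and all sufficiently small $\alpha$.
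\item If $\alpha_0=\beta_0=1$ and all $\tau_k=1$, then $U^{(p)}$ has threshold $\beta_\star=\frac1p+\frac1{N-p}$ for $1\le p<N$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\gamma=1/2$ exactly when $K_\perp=0$. Let $f_k$ be the coordinate vectors of $\R^N$. Evaluating $K$ on the basis $f_k-f_N$ of $\one^\perp$ shows that $K_\perp=0$ is equivalent to
\[U_{kl}=U_{kN}-U_{lN},\qquad k<l<N.\]
Since the entries are $0$ or $1$, this holds exactly when the last column of $U$ is nonincreasing and $U=U^{(p)}$, where $p$ is the number of ones in that column. This proves (a). For (b), apply Theorem~\ref{thm:main}(ii) with some $\beta'<\min\{\beta,\beta_\star\}$, and use $\cC(\alpha,\beta')\subset\cC(\alpha,\beta)$.

For (c), put $q=N-p$. The vector $v$ with $p$ entries $1/p$ followed by $q$ entries $-1/q$ lies in $\one^\perp$, and $v^\top Tv=1/p+1/q-\beta$. So $\beta_\star\le1/p+1/q$, by Theorem~\ref{thm:threshold}(a).

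Conversely, suppose that $\Omega_0(\beta)$ contains a negative number. Then \eqref{bbp} holds for some $\sigma>0$ and the Gram matrix of some real vectors $v_k$, not all zero. Let $w_1=\sum_{k\le p}v_k$ and $w_2=\sum_{k>p}v_k$. Summing \eqref{bbp} over each group gives
\[
\sum_{k\le p}\|v_k\|^2+\sigma\|w_1\|^2\le(\beta+\sigma)\|w_1\|\|w_2\|,\qquad
\sum_{k>p}\|v_k\|^2+\sigma\|w_2\|^2\le\sigma\|w_1\|\|w_2\|.
\]
In particular, $w_1$ and $w_2$ are nonzero. The two sums are at least $\|w_1\|^2/p$ and $\|w_2\|^2/q$, respectively. Multiplying the inequalities gives $(1/p+\sigma)(1/q+\sigma)\le\sigma(\beta+\sigma)$. Hence $\beta>1/p+1/q$.
\end{proof}

Suppose that the diagonal blocks are exact and the first block row is complete. By Corollary~\ref{cor:best}, only three choices lie below their threshold and have $\gamma=1/2$: neglect every off-diagonal block of the Schur complement, keep only its first block row, or keep only its last block column. The case $N=4$, $p=2$ lies exactly on its threshold. Every other two-stage pattern can stagnate, and its diagonal blocks must be scaled so that $\beta$ falls below the value in (c).

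\subsection{Stagnation is typical}
\begin{corollary}\label{cor:stag}
If the graph of kept blocks contains the complete bipartite graph $K_{p,q}$ as an induced subgraph, then $\beta_\star\le1/p+1/q$. Consequently, for $\beta\ge1$ and any $\tau$, $\alpha_0$, $\beta_0$, Theorem~\ref{thm:main}{\rm(i)} applies to all but a fraction at most $(1-10/1024)^{\lfloor N/5\rfloor}$ of the matrices $U$.
\end{corollary}
\begin{proof}
Let $v$ equal $1/p$ on one side of the subgraph, $-1/q$ on the other, and zero elsewhere. Then $v\in\one^\perp$ and $v^\top Tv=1/p+1/q-\beta$. Theorem~\ref{thm:threshold}(a) gives the first claim. An induced $K_{2,3}$ therefore gives $\beta_\star\le5/6$. Ten of the $1024$ graphs on five labelled vertices are copies of $K_{2,3}$. Apply this to $\lfloor N/5\rfloor$ disjoint sets of five vertices.
\end{proof}

\subsection{Explicit exponents}
In this subsection all $\tau_k$ are equal.

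\smallskip\noindent
\textbf{Three constraint blocks.} Let $N=3$ and $\beta=1$. By Theorem~\ref{thm:threshold}, every pattern has $\beta_\star\ge\sqrt2$. The space $\one^\perp$ has dimension two, and \eqref{gamma} becomes
\[\tan\phi=\frac{|U_{12}+U_{23}-U_{13}|}{\sqrt{12\det H_\perp}}.\]
Table~\ref{tab} lists all eight cases. Keeping one more block can raise the exponent or lower it.
\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
kept blocks&$\det H_\perp$&$\tan\phi$&$\gamma$\\ \hline
none&$1$&$0$&$1/2$\\
any single block&$7/12$&$1/\sqrt7$&$\approx0.565$\\
$S_{12},S_{13}$, or $S_{13},S_{23}$&$1/3$&$0$&$1/2$\\
$S_{12},S_{23}$&$1/3$&$1$&$2/3$\\
all three&$1/4$&$1/\sqrt3$&$3/5$
\end{tabular}
\caption{Exponents for $N=3$ and $\beta=1$.}\label{tab}
\end{table}

\noindent
\textbf{Adjacent blocks only.} Let $N\ge3$ and $\beta=1$, and keep only the blocks $S_{k,k+1}$. Theorem~\ref{thm:threshold}(b) gives $\beta_\star\ge1/\cos(\pi/(N+1))>1$. The equation $Kv=i\mu Hv$ is a three-term recurrence with characteristic roots $-1$ and $(1+i\mu)/(1-i\mu)$. The boundary conditions $v_0=v_{N+1}=0$ give $\mu=\cot(j\pi/(N+1))$ for $j=1,\dots,N$. By interlacing, $\tan\phi$ lies between the two largest of these values. Hence
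\[\frac{N+1}{N+5}\le\gamma\le\frac{N+1}{N+3}.\]
For large $N$, this natural choice loses almost all of the square-root acceleration.

\smallskip\noindent
\textbf{Regular graphs.} If the graph of kept blocks is regular and has an edge, then $\one$ is an eigenvector for the largest eigenvalue of $\Gamma$. The bounds (a) and (b) of Theorem~\ref{thm:threshold} then coincide, and $\beta_\star=2/|\lambda_{\min}(\Gamma)|$, whatever the quality of $\widehat A_0$. For instance, keeping all blocks gives $\beta_\star=2$. In that case the Fourier vectors diagonalize $U_\perp$, with eigenvalues $-\frac12+\frac i2\cot(j\pi/N)$ for $j=1,\dots,N-1$. So $\tan\phi=\frac{\beta}{2-\beta}\cot(\pi/N)$.

\section{Conclusions}\label{sec:conc}
For each block triangular preconditioner of the form \eqref{PT}, we have determined the attainable eigenvalues. Except at one value of the scaling parameter, we have also determined the worst-case order of convergence of GMRES as $\alpha\to0$. Negative eigenvalues decide whether a uniform convergence bound exists. When it does, the angle of the eigenvalue region at the origin fixes the exponent, and this angle is read from the compression of $I+\beta U$ to $\one^\perp$.

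By this criterion, the off-diagonal blocks of the Schur complement should either be neglected altogether or be kept in two stages, with suitably scaled diagonal blocks. The blocks $B_k^\top$ of the first row have no effect on the exponent.

The results are worst-case statements in exact arithmetic, so a pattern that is poor in this sense may still work well on a particular problem. Two questions remain open: the exact rate at $\beta=\beta_\star$, and the dependence of the constants on $N$.

\end{document}
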